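# Lifetime Ad Load Design under Hidden User Memory: Optimal Holdouts, Sample Complexity, and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of ads a user sees today changes whether she searches tomorrow, and what for. Existing guarantees for adaptive ad load take the stream of searches as given and leave this effect out. We study how to learn the query-level policy with the highest *lifetime* reward. Each user has hidden tastes over queries, and her behavior may depend arbitrarily on her entire history of ad loads and query categories. We assume no Markov structure, mixing, or monotonicity. With $Q$ queries, $K$ loads, $G$ categories, and $H$ search opportunities per user, we prove that $\tilde\Theta(QH^{G(K-1)/2}/\Delta^2)$ users are necessary and sufficient to find a $\Delta$-optimal policy, for fixed $K$ and $G$. Earlier bounds that cover this setting are exponential in $H$ or $Q$. The optimal rate is attained by a non-adaptive holdout that gives each user persistent, randomly drawn ad-load probabilities. In contrast, any fixed number of conventional cohorts needs exponentially many users. For drifting markets, we determine the minimax dynamic lifetime regret up to logarithms when tastes are observed, and up to a polynomial factor in $H$ when they are hidden.

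**Keywords:** Ad load, Carryover effects, Experimental design, Off-policy evaluation, Dynamic regret

## 1 Introduction

### 1.1 Ad Load and Future Search Behavior

Rashid and Yoganarasimhan (2026), henceforth RY, randomize the number of sponsored slots for five million app-store users. Heavier loads raise revenue, by amounts that differ sharply across queries. They also lower daily engagement and change how often users search. RY therefore state the platform's objective as total reward over a stream of searches that itself depends on the policy. For the same reason, their e-LAAL system explores through persistent user cohorts.

Their theorem addresses a narrower objective. It bounds regret on the searches that actually occurred for one query, by $\tilde O((KV)^{1/4}T^{3/4})$ for horizon $T$ and variation budget $V$. Searches that a policy drives away are not counted.

The two objectives can disagree completely. Suppose the heaviest load earns $1$ and makes the user leave, while every other load earns $1/2$ and keeps her for $H$ searches. Always showing the heaviest load has zero per-search regret, yet it earns a fraction $2/H$ of the attainable reward.

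### 1.2 Research Agenda and Challenges

We ask three questions. Can a platform optimize lifetime reward over all query-level policies without a model of how users react? What should its exploration cohort look like? How quickly can it follow a changing market?

There are three obstacles. First, a user's queries interact through her memory, so the $K^Q$ policies cannot be optimized one query at a time. Second, her state is hidden and may depend on all of her past, so ordinary importance weights grow like $K^H$. Third, the ad exposure a policy would give her depends on her own tastes. These are unknown and may be correlated with her sensitivity to ads.

### 1.3 Our Approach and Findings

Our structural assumption is that queries in the same category are interchangeable in their effect on the user's *future*. Their immediate rewards remain unrestricted. Write $D=G(K-1)$.

First, we introduce the *urn holdout* and an estimator that evaluates every policy from it without learning any user's tastes. It needs $\tilde O(QH^{D/2}/\Delta^2)$ users. No algorithm does better beyond logarithms, even if it is fully adaptive and is told every user's tastes (Theorem 1).

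Second, we let the market drift over $n$ users. Replacing e-LAAL's static cohorts and estimates by ours gives *lifetime* regret $\tilde O((QH^{D/2}V)^{1/4}n^{3/4})$. Choosing cohorts adaptively improves the exponent of $n$ to the optimal $2/3$ (Theorem 2).

Third, we show that any experiment with $M$ conventional cohorts needs $\exp(\Omega(H/M^{2/D}))$ users (Theorem 3). This covers static arms and per-search randomization.

### 1.4 Contributions and Implications

Methodologically, we identify the price of unrestricted hidden memory: a factor $\sqrt H$ for each degree of freedom in the mix of loads that a user receives. The main technical step estimates a user-specific likelihood ratio from that user's single trajectory, with negligible bias and nearly optimal variance.

For practice, the results support RY's use of persistent assignment but change what should persist. A holdout user should keep a vector of ad-load *probabilities*. One such holdout then serves as a long-run counterfactual for every query-level policy.

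## 2 Related Literature

Our work relates to three streams.

First, it relates to long-run experiments on advertising. Hohnhold et al. (2015) and RY use persistent cohorts to measure the effects of a few fixed regimes. Randomizing the treatment probability itself is the idea behind two-stage and saturation designs (Hudgens and Halloran 2008; Baird et al. 2018). We show that a particular continuous saturation design is rate-optimal for learning query-level policies.

Second, it relates to policy evaluation with hidden states. Without structure, one can use $O(K^H\log|\Pi|/\Delta^2)$ randomized trajectories for a policy class $\Pi$ (Kearns et al. 2000), or test each policy separately. Exponential cost is unavoidable in general (Krishnamurthy et al. 2016). Polynomial guarantees are known under low-rank transitions (Dann et al. 2021), under mixing (Hu and Wager 2023), and for exogenous contexts with an observed Markov state (Kallus and Zhou 2022; Pla et al. 2026). None of these conditions holds here. Our target weight is a conditional importance weight in the sense of Rowland et al. (2020), but it is unknown and differs for every user.

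Third, it relates to bandits with expert advice (Auer et al. 2002). When each policy induces a *known* distribution over outcomes, regret can be bounded through the overlap of these distributions (McMahan and Streeter 2009; Eldowa et al. 2024). Our upper bound for observed tastes combines that argument with the mixture of Krichevsky and Trofimov (1981) and the restarts of Besbes et al. (2014). Hidden tastes require different estimators. The kernel in our main estimator borrows the bias-reduction ideas of twicing (Stuetzle and Mittal 1979) and flat-top kernels (Politis and Romano 1999).

## 3 Problem Setup

### 3.1 Background

There are $Q$ queries, partitioned into $G$ known categories, and $K\ge2$ ad loads. A user has $H$ search opportunities. At opportunity $s$ she either searches in a category $c_s\in\{1,\dots,G\}$ or does not search, which we record as $c_s=0$. If she searches, the platform sees her query $q_s$, chooses a load $a_s\in\{1,\dots,K\}$, and observes a reward $r_s\in[0,1]$. Otherwise we set $q_s=\varnothing$ and $a_s=r_s=0$. Her *exposure history* is $h_s=(c_1,a_1,\dots,c_s,a_s)$.

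**Definition 1 (User type).** A type $\theta=(\nu,\sigma,\rho)$ consists of a *taste* $\nu_g$ for each category $g$, which is a distribution on its queries, and two arbitrary functions $\sigma,\rho$. The user behaves according to
$$c_s=\sigma(h_{s-1}),\qquad q_s\sim\nu_{c_s}\ \text{(a fresh independent draw)},\qquad r_s=\rho(h_{s-1},q_s,a_s).$$
A *population* $F$ is an arbitrary distribution over types. Types are drawn independently across users and are not observed.

Random behavior is absorbed into the random type. The model therefore includes churn, breaks from the platform, ad blindness, shifts between categories, and arbitrary correlation between tastes and responses.

With $G=1$, a user remembers the whole sequence of loads she has seen. With $G=2$, she may also remember which of them appeared on brand queries. Some restriction of this kind is needed. If every query is its own category, a user can stay only when her first $H/2$ loads spell a secret word, which is the standard exponential lower bound.

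### 3.2 Problem Definition

**Definition 2 (Policy and lifetime value).** A policy $\pi$ maps queries to loads, with $\pi(\varnothing)=0$. Its lifetime value is
$$J(\pi)=\mathbb E\Big[\frac1H\sum_{s=1}^H r_s\Big]\quad\text{when } a_s=\pi(q_s)\text{ for all }s.$$
It is $\Delta$-optimal if $J(\pi)\ge\max_{\pi'}J(\pi')-\Delta$.

As in RY, the benchmark policies are not personalized. A learning algorithm, however, may use everything it has observed, including the current user's history.

In a drifting market, users $i=1,\dots,n$ are served in turn. User $i$ comes from a population $F_i$, fixed in advance, with value function $J_i$. We are given $V\ge1$ such that $\sum_i\max_\pi|J_{i+1}(\pi)-J_i(\pi)|\le V$. The *dynamic lifetime regret* is
$$R_n=\sum_{i=1}^n\Big(\max_\pi J_i(\pi)-\mathbb E\Big[\frac1H\sum_{s}r_{i,s}\Big]\Big).$$

Throughout, $k=K-1$ and $D=Gk$. The positive constants $c,C$, and those hidden by $\lesssim$ and $\asymp$, depend only on $K$ and $G$. A tilde hides logarithmic factors whose powers depend only on $K$ and $G$. Lower bounds are stated under the following condition.

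**(L)** The categories have equal size, $H\ge C$, and $Q\ge C\log H$.

## 4 Urn Holdout Design

### 4.1 Architecture

When a user enters the holdout, draw independently for each category
$$P_g\sim\mathrm{Dirichlet}(\tfrac12,\dots,\tfrac12).$$
On each of her searches in category $g$, draw the load from $P_g$, ignoring the query.

Let $y$ be a vector of $K$ load counts with total $t$. Write $\binom ty$ for the multinomial coefficient and $\mathrm{Mult}_p(y)=\binom ty\prod_ap_a^{y_a}$. In the holdout, the first $t$ loads in a category have counts $y$ with probability $u(y)=\mathbb E\,\mathrm{Mult}_{P_g}(y)$. The next load is then $a$ with probability
$$u(a\mid y)=\frac{y_a+1/2}{t+K/2},$$
so the loads follow a Pólya urn. Sending the Dirichlet parameter to $0$ would give static cohorts. Sending it to $\infty$ would give per-search randomization.

### 4.2 Estimator and Decision Rule

Fix an integer $L\ge1$. For an integer $b\ge1$, define
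$$f_b(\omega)=\Big|\frac1b\sum_{m=0}^{b-1}e^{\mathrm im\omega}\Big|^2,\qquad \Phi_b(\omega)=1-(1-f_b(\omega))^L=\sum_{m\in\mathbb Z}\phi_b(m)e^{-\mathrm im\omega}.$$
For count vectors $x,y$ with the same total, let $j$ index a largest coordinate of $y$, and put
$$\kappa_y(x)=\prod_{a\ne j}\phi_{b_a}(x_a-y_a),\qquad b_a=\max\Big\{1,\Big\lfloor\sqrt{y_a/(20KL)}\Big\rfloor\Big\}.\tag{1}$$

Consider a holdout user at opportunity $s$. Let $t_g$ be the number of her earlier searches in category $g$. Let $y_g$ count the loads she was shown on them, and let $x_g$ count the loads that $\pi$ would have shown on the same queries. Set $W_s=0$ if $c_s=0$, and otherwise
$$W_s=\frac{\mathbf 1\{a_s=\pi(q_s)\}}{u(a_s\mid y_{c_s})}\prod_{g=1}^G\frac{\kappa_{y_g}(x_g)}{u(y_g)}.\tag{2}$$
Her score for $\pi$ is $Z(\pi)=H^{-1}\sum_sW_sr_s$.

**Algorithm 1 (Urn holdout).** The inputs are a policy class $\Pi$, an accuracy $\Delta$, and a failure probability $\xi$.

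1. Set $L=\lceil C\log(2H/\Delta)\rceil$.
2. Split the holdout users evenly into $\lceil8\log(|\Pi|/\xi)\rceil$ groups.
3. Let $\widehat J(\pi)$ be the median of the group averages of $Z(\pi)$.
4. Return a maximizer of $\widehat J$ over $\Pi$.

### 4.3 Why the Design Fits This Setting

Under $\pi$, a user's loads in category $g$ are independent draws from her *load mix*
$$p_g(a)=\nu_g\{q:\pi(q)=a\}.$$
The policy affects her future only through these mixes. Over $H$ searches only about $H^{D/2}$ combinations of mixes can be told apart, and the urn covers all of them.

The ideal weight for a category is $\mathrm{Mult}_{p}(y)/u(y)$, but $p$ is hidden. Substituting $x/t$ for $p$ fails, because its error is as large as the fluctuations being reweighted. Substituting $\mathbf 1\{x=y\}$ for $\mathrm{Mult}_p(y)$ is unbiased, but its second moment has order $t^{k}$, where $t^{k/2}$ is needed. The kernel (1) spreads this indicator over a window of width about $\sqrt t$ while leaving its expectation almost unchanged for *every* $p$.

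### 4.4 Theoretical Guarantee

**Theorem 1 (Sample complexity of lifetime ad load design).**

*(a) Let $\Delta,\xi\in(0,1/2)$, and run Algorithm 1 on*
$$n\ \ge\ C\,H^{D/2}\log^{5D}(2H/\Delta)\,\frac{\log(|\Pi|/\xi)}{\Delta^2}$$
*users from any population. With probability at least $1-\xi$, $|\widehat J(\pi)-J(\pi)|\le\Delta$ for all $\pi\in\Pi$.*

*(b) Assume (L) and $\Delta\le1/32$. Any algorithm that returns a $\Delta$-optimal policy with probability at least $2/3$ for every population needs*
$$n\ \ge\ c\,\frac{QH^{D/2}}{\Delta^2\log H}$$
*users, even if it observes their tastes.*

*Proof.* See Appendices A and C.

The class of all policies has $\log|\Pi|=Q\log K$, and in (a) the returned policy is then $2\Delta$-optimal. The two bounds therefore match in $Q$, $H$, and $\Delta$ up to logarithms. Neither adaptive experimentation nor knowledge of tastes improves the rate.

In the instances used for (b), every search has reward $1$. RY's cohort-invariance assumption holds in them, and every algorithm has zero per-search regret. The entire difficulty comes from retention.

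## 5 Adaptive Ad Load in a Drifting Market

We consider two architectures. The first keeps e-LAAL's fixed exploration budget and sliding window.

**Algorithm 2 (Fixed holdout).** Place every $m$-th user in the urn holdout. Serve each other user the policy that Algorithm 1 returns on the latest $w$ holdout users. Use any policy until $w$ such users exist.

The second adapts the cohorts. Define the *match score* of $\pi$ at opportunity $s$ by
$$m_s(\pi)=\mathbf 1\{\pi(q_s)=a_s\}\prod_g\zeta_g,\qquad \zeta_g=\begin{cases}\mathrm{Mult}_{p_g}(y_g)&\text{if tastes are observed,}\\ \mathbf 1\{x_g=y_g\}&\text{if tastes are hidden.}\end{cases}\tag{3}$$

**Algorithm 3 (Adaptive cohorts).** Maintain a distribution $\lambda$ over all policies, and reset it to uniform every $B$ users. For each user:

1. Draw a policy from $\lambda$ and use it for her whole lifetime.
2. For every $\pi$, compute
$$\hat\ell(\pi)=\frac1H\sum_{s=1}^H\frac{(1-r_s)\,m_s(\pi)}{\sum_{\pi'}\lambda(\pi')m_s(\pi')}.$$
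3. Multiply $\lambda(\pi)$ by $e^{-\eta\hat\ell(\pi)}$ and renormalize.

**Theorem 2 (Dynamic lifetime regret).** *With the tuning in Appendix B:*

*(a) With hidden tastes, Algorithm 2 has $R_n=\tilde O\big((QH^{D/2}V)^{1/4}n^{3/4}\big)$.*

*(b) Algorithm 3 has $R_n\lesssim(QH^{D/2}V)^{1/3}n^{2/3}$ with observed tastes, and $R_n\lesssim(QH^{D}V)^{1/3}n^{2/3}$ with hidden tastes.*

*(c) Under (L), every algorithm, even with observed tastes, has on some instance*
$$R_n\gtrsim\min\big\{n,\ (QH^{D/2}V/\log H)^{1/3}n^{2/3}\big\}.$$

*Proof.* See Appendices B and C.

Part (a) has the form of RY's guarantee, now for the lifetime objective. Parts (a) and (c) locate the point at which a market becomes trackable: worst-case average regret can be made small once $n/V$ exceeds $QH^{D/2}$, and not before, up to logarithms. Parts (b) and (c) give the minimax rate for observed tastes.

## 6 Comparisons with Benchmark Designs

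A *cohort rule* assigns each query a distribution over loads and is applied independently on each search. An *$M$-cohort experiment* keeps each user under one rule for her lifetime and uses at most $M$ distinct rules. Both the rules and the assignments may be chosen adaptively. RY's static arms have $M=K$, and uniform per-search randomization has $M=1$.

**Theorem 3 (Few cohorts need exponentially many users).** *Assume (L) and $M\le cH^{D/2}$. Any $M$-cohort experiment that returns a $\frac1{10}$-optimal policy with probability at least $2/3$ for every population needs*
$$n\ge\tfrac13\exp\big(cH/M^{2/D}\big)$$
*users, whatever estimator it uses.*

*Proof.* See Appendix C.

A sample size polynomial in $H$ thus requires $\Omega((H/\log H)^{D/2})$ different cohorts. Better analysis of a conventional experiment cannot replace the change of design.

## 7 Discussion and Robustness

### 7.1 Memory of Conversions

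A user may also remember whether she found an app, and conversion rates differ across queries. If the platform knows these rates, regret remains polynomial in $H$.

**Proposition 4.** *Suppose each search produces an observed mark in $\{1,\dots,d\}$, drawn independently from a known law that depends on the query and load. Let the history record marks in place of loads, and let the reward also depend on the current mark. Then the bounds of Theorem 2(b) are attainable with $D=G(d-1)$ and constants that also depend on $d$.*

*Proof.* See Appendix B.

For example, the mark can be the pair (load, conversion indicator), with $d=2K$.

### 7.2 Limitations

With hidden tastes, the upper and lower bounds in Theorem 2(b,c) agree in $n$, $V$, and $Q$ but differ by $H^{D/6}$, apart from logarithms. We have not closed this gap.

The results are statistical. Evaluating one policy takes polynomial time, but we give no efficient way to search all $K^Q$ policies. The logarithmic factors are not optimized. Finally, Theorem 2 assumes that $V$ is known and that users are served in turn. Theorem 1(a) allows all users to be active at once, because the holdout uses no feedback.

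## 8 Conclusion

A platform can learn its lifetime-optimal query-level ad load without modeling how users respond to their exposure history. The cost of that history is $H^{G(K-1)/2}$. It is attained by giving each holdout user her own persistent ad-load probabilities, whereas any fixed number of conventional cohorts pays an exponential cost.

## Appendix A: Guarantee for the Urn Holdout

**Tapes and histories.** Fix a type $\theta$ and a policy $\pi$. For each category, generate in advance a tape of $H$ independent queries from $\nu_g$. In the holdout, also generate a tape of $H$ loads from the urn. All tapes are independent, and each search reads the next entries for its category.

Call a history *feasible* if its categories are those dictated by $\sigma$. A feasible history $h$ occurs exactly when, for every $g$, the first $t_g$ loads in category $g$ are those listed in $h$. Hence
$$\mathbb P_{\rm urn}(h)=\prod_g\frac{u(y_g)}{\binom{t_g}{y_g}},\qquad \mathbb P_\pi(h)=\prod_g\frac{\mathrm{Mult}_{p_g}(y_g)}{\binom{t_g}{y_g}}.\tag{A1}$$
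Each expression sums to one over the feasible histories of a given length.

**Lemma A.1 (Coverage).** *If $y$ has total $t$ and largest coordinate $y_j$, then*
$$u(y)\asymp(t+1)^{-k/2}\prod_{a\neq j}(y_a+1)^{-1/2}.$$
*Moreover, $u(y)\gtrsim(t+1)^{-k}$ and $\max_p\mathrm{Mult}_p(y)\lesssim(t+1)^{k/2}u(y)$.*

*Proof.* The Dirichlet integral and Stirling's formula give
$$u(y)=\frac{\Gamma(K/2)}{\Gamma(1/2)^K}\,\frac{t!}{\Gamma(t+K/2)}\prod_a\frac{\Gamma(y_a+1/2)}{y_a!}\asymp(t+1)^{1-K/2}\prod_a(y_a+1)^{-1/2}.$$
Since $y_j+1\asymp t+1$, the first two claims follow. For $t\ge1$ the maximum of $\mathrm{Mult}_p(y)$ is at $p=y/t$. By Stirling's formula it is $\asymp(t+1)^{1/2}\prod_a(y_a+1)^{-1/2}$, which gives the third claim. The case $t=0$ is trivial. ∎

**Lemma A.2 (Kernel).** *Let $x,y$ have total $t$.*

*(i) $|\kappa_y(x)|\le1$ and $|\kappa_y(x)|/u(y)\lesssim L^{3k/2}(t+1)^{k/2}$.*

*(ii) If $\kappa_y(x)\ne0$, then for every $a$ we have $|x_a-y_a|\le\sqrt{KLy_a/20}$, and hence $|\sqrt{x_a}-\sqrt{y_a}|\le\sqrt{KL}$.*

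*(iii) For every $p$, if $X$ is multinomial with $t$ trials and probabilities $p$, then*
$$|\mathbb E\,\kappa_y(X)-\mathrm{Mult}_p(y)|\le Ke^{-L}.$$

*Proof.* Put $\Lambda=20KL$. In this proof only, $\pi$ denotes the number.

(i) We have $0\le f_b\le1$, and $f_b$ has average $1/b$ over the circle. Since $0\le\Phi_b\le\min\{1,Lf_b\}$, its Fourier coefficients satisfy $|\phi_b|\le\min\{1,L/b\}$. Also $b_a\gtrsim\sqrt{(y_a+1)/L}$. Now apply Lemma A.1.

(ii) The trigonometric polynomial $\Phi_b$ has degree at most $L(b-1)$. So $|x_a-y_a|\le L\sqrt{y_a/\Lambda}$ for $a\ne j$. The totals agree and $y_j$ is largest, so $|x_j-y_j|\le kL\sqrt{y_j/\Lambda}$. Finally, $KL\sqrt{y_a/\Lambda}=\sqrt{KLy_a/20}$.

(iii) Let $S=\{a\ne j:b_a\ge2\}$. Since $\Phi_1\equiv1$, an empty $S$ gives $\kappa_y(x)=\mathbf 1\{x=y\}$ and no error. Otherwise $y_a\ge4\Lambda=80KL$ for all $a\in S\cup\{j\}$. There are two cases.

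*Case 1: $tp_a<y_a/4$ for some $a\in S\cup\{j\}$.* By (ii), each of the events $\kappa_y(X)\neq0$ and $X=y$ forces $X_a\ge y_a/2$. Markov's inequality gives
$$\mathbb P(X_a\ge y_a/2)\le2^{-y_a/2}\,\mathbb E\,2^{X_a}\le2^{-y_a/2}e^{y_a/4}\le e^{-y_a/11}\le e^{-L}.$$
As $|\kappa_y|\le1$, the error is at most $2e^{-L}$.

*Case 2: $tp_a\ge y_a/4$ for all $a\in S\cup\{j\}$.* Then $p_j\ge1/(4K)$. For $\omega=(\omega_a)_{a\ne j}\in[-\pi,\pi]^k$, let
$$\psi(\omega)=\Big(p_j+\sum_{a\ne j}p_ae^{\mathrm i\omega_a}\Big)^t$$
be the characteristic function of $(X_a)_{a\ne j}$. By Fourier inversion, the error is at most the average over $\omega$ of
$$\Big(1-\prod_{a\in S}\Phi_{b_a}(\omega_a)\Big)\,|\psi(\omega)|.\tag{A2}$$
Both factors lie in $[0,1]$. We show that one of them is always small.

Suppose $|\omega_a|\le2/b_a$ for all $a\in S$. We have
$$1-f_b(\omega)=b^{-2}\sum_{m,m'=0}^{b-1}\big(1-\cos((m-m')\omega)\big)\le b^2\omega^2/12.$$
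So $1-\Phi_{b_a}(\omega_a)\le3^{-L}$ for each $a\in S$, and the first factor is at most $k3^{-L}$.

Suppose instead that $|\omega_a|>2/b_a$ for some $a\in S$. Expanding the squared modulus gives $|\psi|^{2/t}\le1-2p_jp_a(1-\cos\omega_a)$. Since $1-\cos\omega\ge\omega^2/5$ on $[-\pi,\pi]$,
$$|\psi(\omega)|\le\exp(-tp_jp_a\omega_a^2/5)\le\exp\Big(-\frac{y_a}{20Kb_a^2}\Big)\le e^{-L}.$$
Thus (A2) is at most $Ke^{-L}$ everywhere. ∎

**Lemma A.3 (Bias).** *$|\mathbb EZ(\pi)-J(\pi)|\lesssim H^De^{-L}$.*

*Proof.* Fix $\theta$, an opportunity $s$, and a feasible history $h$ of length $s-1$. Let
$$\bar r(h)=\sum_q\nu_{\sigma(h)}(q)\,\rho(h,q,\pi(q)),$$
with $\bar r(h)=0$ if $\sigma(h)=0$.

In the holdout, whether $h$ occurs depends only on the load tapes. Given $h$, the vectors $x_g$ are therefore independent multinomials with parameters $(t_g,p_g)$. The query $q_s$ is a fresh draw, and $a_s$ is independent of all queries, with law $u(\cdot\mid y_{c_s})$. Hence
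$$\mathbb E_{\rm urn}[W_sr_s]=\sum_h\mathbb P_{\rm urn}(h)\,\bar r(h)\prod_g\frac{\mathbb E[\kappa_{y_g}(x_g)\mid h]}{u(y_g)}.$$
By (A1), $\mathbb E_\pi r_s$ is the same sum with $\mathrm{Mult}_{p_g}(y_g)$ in each numerator. All numerators lie in $[-1,1]$, so by Lemma A.2(iii) their products differ by at most $GKe^{-L}$. By Lemma A.1, $\prod_gu(y_g)\gtrsim H^{-D}$. Average over $s$ and $\theta$. ∎

The variance needs more care, because the user chooses the numbers $t_g$ in response to the loads. We bound each category's weight uniformly over time.

**Lemma A.4 (Second moment).** *If $L\ge(k+2)\log H$, then $\mathbb EZ(\pi)^2\lesssim H^{D/2}L^{5D}$.*

*Proof.* By convexity it suffices to bound $\mathbb EW_s^2$ for fixed $\theta$ and $s$. For a category $g$ and $0\le t<H$, let $x(t),y(t)$ be the counts formed from the first $t$ entries of its two tapes. Define
$$T_g(t)=\Big(\frac{\kappa_{y(t)}(x(t))}{u(y(t))}\Big)^2\sum_a\frac{p_g(a)}{u(a\mid y(t))}.$$
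Integrating $W_s^2$ over $(q_s,a_s)$ produces the last sum for $g=c_s$. For the other categories that sum is at least $1$. Since tapes are independent across categories,
$$\mathbb EW_s^2\le\mathbb E\prod_gT_g(t_g)\le\prod_g\mathbb E\max_{t<H}T_g(t).\tag{A3}$$

Fix $g$ and drop it from the notation. A binomial variable $Y$ with mean $\mu$ satisfies $\mathbb P(|\sqrt Y-\sqrt\mu|>\sqrt L)\le2e^{-L}$. This follows from the Chernoff bound, because $z\log(z/\mu)-z+\mu\ge(\sqrt z-\sqrt\mu)^2$. Given $P$, each $y_a(t)$ is binomial. So, outside an event of probability $4KHe^{-L}$, for all $a$ and $t<H$,
$$\big|\sqrt{x_a(t)}-\sqrt{tp_a}\big|\le\sqrt L,\qquad\big|\sqrt{y_a(t)}-\sqrt{tP_a}\big|\le\sqrt L.\tag{A4}$$
By Lemma A.2(i), we always have $T(t)\lesssim L^{3k}H^{k+1}$. The exceptional event therefore contributes $\lesssim L^{3k}$ to $\mathbb E\max_tT(t)$.

Now suppose that (A4) holds and $T(t)\ne0$. Lemma A.2(ii) then has two consequences. First, $tp_a\lesssim y_a(t)+L$ for each $a$, so the last sum in $T(t)$ is $\lesssim L$. Second, $t\delta^2\le CL$, where $\delta=\|\sqrt P-\sqrt p\|_2$. On (A4) we thus have
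$$\max_{t<H}T(t)\lesssim L^{3k+1}\max_{t<H}\,(t+1)^k\mathbf 1\{t\delta^2\le CL\}\lesssim L^{3k+1}\Big(1+\sum_{t=1}^Ht^{k-1}\mathbf 1\{t\delta^2\le CL\}\Big).$$

The vector $P$ has the law of the normalized squares of $K$ independent standard Gaussians. So $\sqrt P$ is uniform on the positive part of the unit sphere in $\mathbb R^K$, and $\mathbb P(\delta\le z)\lesssim z^k$ for every $p$ and $z$. It follows that
$$\mathbb E\max_{t<H}T(t)\lesssim L^{3k+1}\Big(1+\sum_{t=1}^Ht^{k-1}(L/t)^{k/2}\Big)\lesssim L^{5k}H^{k/2}.$$
Substitute this into (A3). ∎

**Lemma A.5 (Uniform accuracy).** *Let the holdout users be independent, with possibly different value functions $J_i$, and let their number be as in Theorem 1(a). With probability at least $1-\xi$, for every $\pi\in\Pi$,*
$$\min_iJ_i(\pi)-\Delta\le\widehat J(\pi)\le\max_iJ_i(\pi)+\Delta.$$

*Proof.* Take the constant in $L$ large enough that Lemma A.4 applies and the bias in Lemma A.3 is at most $\Delta/2$. Let $v$ be the bound in Lemma A.4. For a large enough constant in the sample size, each group has at least $16v/\Delta^2$ users.

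By Chebyshev's inequality, a group average leaves the stated interval with probability at most $1/4$. By Hoeffding's inequality, at least half of the groups do so with probability at most $\xi/|\Pi|$. A union bound over $\Pi$ finishes the proof. ∎

Theorem 1(a) is the case $J_i=J$.

## Appendix B: Regret Guarantees

**Proof of Theorem 2(a).** Take $\xi=1/(3n)$. There is $C_0=\tilde O(QH^{D/2})$ with $C_0\ge1$ such that $\lceil C_0/\Delta^2\rceil$ users suffice in Lemma A.5 for every $\Delta\in[1/n,1/2)$. If $C_0V>n/81$, the claim follows from $R_n\le n$. Otherwise set
$$m=\big\lfloor(n/(C_0V))^{1/4}\big\rfloor\ge3,\qquad\Delta=1/m,\qquad w=\lceil C_0m^2\rceil.$$

The holdout costs at most $n/m$, and the first $mw$ users cost at most $mw$. For any other user $i$, let $V_i$ be the variation over the preceding $mw$ steps. With probability at least $1-\xi$, the estimate used for her satisfies $\max_\pi|\widehat J(\pi)-J_i(\pi)|\le\Delta+V_i$. Her expected regret is therefore at most $2\Delta+2V_i+\xi$. Since $\sum_iV_i\le mwV$,
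$$R_n\le3n/m+mw(1+2V)+1\lesssim n/m+C_0m^3V\lesssim(C_0V)^{1/4}n^{3/4}.\qquad∎$$

**Lemma B.1 (Match scores).** *For every $\lambda$ with full support, $\mathbb E\hat\ell(\pi)=1-J(\pi)$ and $\sum_\pi\lambda(\pi)\mathbb E\hat\ell(\pi)^2\le v$. Here $v=CH^{D/2}$ for observed tastes and $v=CH^D$ for hidden tastes.*

*Proof.* Fix $\theta$ and $s$. We construct a summary $o$ of the trajectory that determines $r_s$ and every score $m_s(\pi)=:m_o(\pi)$, and whose law under any policy factors as
$$\mathbb P_\pi(o)=\mu(o)\,m_o(\pi),\tag{B1}$$
with $\mu$ independent of $\pi$. Below, $h$ ranges over feasible histories of length $s-1$, and $\nu_0$ is the point mass at $\varnothing$.

*Observed tastes.* Take $o=(h,q_s,a_s)$. By (A1), (B1) holds with $\mu(o)=\nu_{\sigma(h)}(q_s)/\prod_g\binom{t_g}{y_g}$. Lemma A.1 gives
$$\sum_o\mu(o)\max_\pi m_o(\pi)\lesssim H^{D/2}\sum_h\mathbb P_{\rm urn}(h)=H^{D/2}.$$

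*Hidden tastes.* Add to $o$ the multiset $\mathcal M_g$ of the $t_g$ earlier queries in each category. Let $\nu_g(\mathcal M_g)$ be the probability that $t_g$ independent draws form this multiset. Given that the first $t_g$ tape entries form $\mathcal M_g$, their order is uniformly random. So $\pi$ produces the load sequence listed in $h$ with probability $\mathbf 1\{x_g=y_g\}/\binom{t_g}{y_g}$. Hence (B1) holds with
$$\mu(o)=\nu_{\sigma(h)}(q_s)\prod_g\frac{\nu_g(\mathcal M_g)}{\binom{t_g}{y_g}}.$$
Since $m_o\le1$, Lemma A.1 gives
$$\sum_o\mu(o)\max_\pi m_o(\pi)\le K\sum_h\prod_g\binom{t_g}{y_g}^{-1}\lesssim H^D\sum_h\mathbb P_{\rm urn}(h)=H^D.$$

In both cases, the algorithm sees $o$ with probability $\mu(o)\bar m_o$, where $\bar m_o=\sum_\pi\lambda(\pi)m_o(\pi)$. Full support ensures that $\bar m_o>0$ whenever some $m_o(\pi)>0$. The $s$-th term in $\hat\ell(\pi)$ therefore has mean
$$\sum_o\mu(o)m_o(\pi)(1-r_s)=\mathbb E_\pi(1-r_s).$$
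Its second moment, averaged over $\pi\sim\lambda$, is at most
$$\sum_{o:\bar m_o>0}\mu(o)\frac{\sum_\pi\lambda(\pi)m_o(\pi)^2}{\bar m_o}\le\sum_o\mu(o)\max_\pi m_o(\pi).$$
Average over $s$ and $\theta$, using convexity of the square. ∎

**Proof of Theorem 2(b).** For nonnegative losses, exponential weights satisfies on each block, for every $\pi$,
$$\sum_i\langle\lambda_i,\hat\ell_i\rangle-\sum_i\hat\ell_i(\pi)\le\frac{Q\log K}\eta+\frac\eta2\sum_i\langle\lambda_i,\hat\ell_i^{\,2}\rangle.$$
This is the usual potential argument with $e^{-z}\le1-z+z^2/2$. Take expectations, apply Lemma B.1, and set $\eta=\sqrt{2Q\log K/(Bv)}$. The regret against the best fixed policy on the block is then at most $\sqrt{2BvQ\log K}$.

That policy trails the per-user optima by at most $2B$ times the variation within the block. So for $B\le n$,
$$R_n\lesssim n\sqrt{vQ/B}+BV.$$
If $vQV\le n$, take $B=\lceil(vQ)^{1/3}(n/V)^{2/3}\rceil$, which is at most $n$. Otherwise use $R_n\le n$. ∎

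**Proof of Proposition 4.** Let $y_g$ count marks. With observed tastes, let $p_g$ in (3) be the law of a mark when $q\sim\nu_g$ and the load is $\pi(q)$. With hidden tastes, let $\zeta_g$ be the probability that $\pi$ produces mark counts $y_g$ on the queries in $\mathcal M_g$. Both are computable from the known mark law.

Given the multiset of queries on a tape, their marks are exchangeable. So (B1) still holds once we add the current mark to $o$ and multiply $\mu$ by its probability given $(q_s,a_s)$. The rest of Lemma B.1 uses the urn only as a probability distribution on feasible histories, and an urn with $d$ colors serves. The proof of Theorem 2(b) is unchanged. ∎

## Appendix C: Lower Bounds

**A grid of load mixes.** Let $T=\lfloor H/(2G)\rfloor$. For an integer $\beta\ge1$, put $\tau=1/(k(2^\beta-1))$ and $A=2^{\beta D}$.

A *niche* is a set of $D\beta$ queries labeled $(g,a,b)$, where $g$ is the query's category, $1\le a\le k$, and $0\le b<\beta$. A user in the niche has tastes $\nu_g(g,a,b)=2^b\tau$, which sum to one in each category.

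For each of the $A$ vectors $z\in\{0,\dots,2^\beta-1\}^{G\times k}$, define a policy $\pi_z$ on the niche. It shows load $a$ on query $(g,a,b)$ if binary digit $b$ of $z_{g,a}$ is one, and load $K$ otherwise. Its load mix is $p_g(a)=\tau z_{g,a}$ for $a\le k$.

Every user first makes $T$ searches in each category. Let $\hat p\in[0,1]^D$ collect the resulting frequencies of loads $1,\dots,k$ in each category. She then either leaves, or stays and searches in category $1$ at every remaining opportunity. Every search has reward $1$. Her expected lifetime reward is therefore
$$\frac{GT}{H}+\alpha\,\mathbb P(\text{stay}),\qquad\alpha=1-\frac{GT}H\in[\tfrac12,1].\tag{C1}$$
The boxes $\mathcal B_z=\{p:\|p-\tau z\|_\infty<\tau/2\}$ are disjoint.

**The family for Theorems 1 and 2.** Let $\beta$ be the largest integer with $4Dk^24^\beta\le T$. Under (L), we have $\beta\ge1$, $A\ge8$, and $A\asymp H^{D/2}$. There are $N=\lfloor Q/(D\beta)\rfloor\gtrsim Q/\log H$ disjoint niches.

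Each niche $e$ has a secret vector $z_e$, and each user belongs to a uniformly random niche. Call a user from niche $e$ a *hit* if $\hat p\in\mathcal B_{z_e}$. She stays with probability $\frac12+\gamma\mathbf 1\{\text{hit}\}$, where $0<\gamma\le1/4$. This fits Definition 1, with a uniform random threshold included in the type.

Under $\pi_{z_e}$, Chebyshev's inequality bounds the probability of a miss by $D/(T\tau^2)\le1/4$. The policy that uses $\pi_{z_e}$ in every niche $e$ thus hits with probability at least $3/4$.

**Lemma C.1 (Secrets stay hidden).** *Draw the secrets independently and uniformly. After observing $n_0\le NA/(96\gamma^2)$ users and their niches, any algorithm makes the next user a hit with probability at most $1/4$.*

*Proof.* We use the change-of-measure argument of Auer et al. (2002). Fix a niche $e$ and the secrets of the other niches. Let $\mathbb P_z$ be the law of the data, including the algorithm's randomness, when $z_e=z$. Let $\mathbb P_\circ$ be the law when users in niche $e$ always stay with probability $1/2$.

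Let $N_z$ count the users from niche $e$ with $\hat p\in\mathcal B_z$. The two laws differ only in these users' decisions to stay. The chain rule gives
$$\mathrm{KL}(\mathbb P_\circ\|\mathbb P_z)=-\tfrac12\log(1-4\gamma^2)\,\mathbb E_\circ N_z\le3\gamma^2\,\mathbb E_\circ N_z,\qquad\sum_z\mathbb E_\circ N_z\le n_0/N.$$

Let $\chi_z$ be the probability, given the data, that a new user from niche $e$ has $\hat p\in\mathcal B_z$. This is the same function of the data in every instance, and $\sum_z\chi_z\le1$. By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_z\mathbb E_z\chi_z\le\frac1A+\sqrt{\frac{3\gamma^2n_0}{2NA}}\le\frac18+\frac18.$$
Average over $e$ and the other secrets. ∎

**Proof of Theorem 1(b).** Take $\gamma=8\Delta$. By (C1), a $\Delta$-optimal policy hits with probability at least $3/4-\Delta/(\alpha\gamma)\ge1/2$. Applying the algorithm's output to a new user therefore gives a hit with probability at least $1/3$. Lemma C.1 forces
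$$n>\frac{NA}{96\gamma^2}\gtrsim\frac{QH^{D/2}}{\Delta^2\log H}.\qquad∎$$

**Proof of Theorem 2(c).** Set
$$\gamma=\min\Big\{\frac14,\Big(\frac{NAV}{96n}\Big)^{1/3}\Big\},\qquad B=\Big\lceil\frac{NA}{96\gamma^2}\Big\rceil.$$
Redraw all secrets independently every $B$ users. A redraw changes each policy's value by at most $\gamma$, so the total variation is at most $\gamma n/B\le V$.

Earlier blocks are independent of the current secrets, and each user has at most $B-1$ predecessors in her block. By Lemma C.1 she is a hit with probability at most $1/4$, against at least $3/4$ for the best policy. Her expected regret is at least $\alpha\gamma/2\ge\gamma/4$. Some fixed sequence of secrets therefore has $R_n\ge\gamma n/4$. ∎

**Proof of Theorem 3.** Use a single niche, with the smallest $\beta$ such that $A\ge3(M+1)$. Then $\tau\gtrsim M^{-1/D}$, and (L) provides enough queries. Put $\epsilon=e^{-T\tau^2/8}$. For a small enough constant in $M\le cH^{D/2}$, we have $2D\epsilon\le1/4$.

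In instance $z$, a user stays exactly when $\hat p$ lies in the inner box $\mathcal I_z=\{p:\|p-\tau z\|_\infty<\tau/4\}$. Hoeffding's inequality gives two facts.

- Under $\pi_z$, the user stays with probability at least $1-2D\epsilon\ge3/4$.
- Under a cohort rule whose load mix lies outside $\mathcal B_z$, she stays with probability at most $\epsilon$.

By the first fact and (C1), a $\frac1{10}$-optimal policy for instance $z$ has $\mathbb P(\hat p\in\mathcal I_z)>1/2$. The inner boxes are disjoint, so no policy is $\frac1{10}$-optimal for two instances.

Run the experiment on the null population, in which nobody stays. With the same randomness, its run on instance $z$ is identical unless some user has $\hat p\in\mathcal I_z$. Success on instance $z$ therefore requires one of three events in the null run:

1. The output is $\frac1{10}$-optimal for instance $z$.
2. One of the rules used has its load mix in $\mathcal B_z$.
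3. Some user has $\hat p\in\mathcal I_z$ under a rule whose mix is outside $\mathcal B_z$.

The first event holds for at most one $z$, and the second for at most $M$. The third has probability at most $n\epsilon$ for each $z$. Averaging over $z$ gives
$$\frac23\le\frac{M+1}A+n\epsilon\le\frac13+n\epsilon.$$
Hence $n\ge\frac13e^{T\tau^2/8}\ge\frac13\exp(cH/M^{2/D})$. ∎
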